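# On the Cost of an Unknown Stop Probability in Irreducible Stochastic Games

Claude

*Autonomous unpublished manuscript*

Suppose that a finite two-person zero-sum stochastic game is stopped after each step with a small probability $\lambda$, and that the second player must choose his strategy without knowing $\lambda$. His loss is the amount by which a best reply raises the expected total reward above the value of the stopped game. In an irreducible game, the stationary strategies of Hoffman and Karp keep this loss bounded. In a Markovian decision process, one strategy makes it zero for all small $\lambda$.

We attach a constant $\sigma\ge0$ to each irreducible game. The least loss that behavior strategies can guarantee for all $\lambda\le\delta$ lies between $(\kappa\sigma-o(1))\sqrt\delta$ and $(\sqrt5\,\sigma+o(1))\sqrt\delta$, where $\kappa\approx0.385$. When $\sigma>0$, no strategy has a loss tending to zero, and we find the exact asymptotic trade-off between the loss at one small $\lambda$ and the limiting loss. Up to scale, it is the same curve for all such games. The constant $\sigma$ is positive for almost every game with at least two states whose stationary solution requires randomization.

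## 1. Introduction

In 1966, Hoffman and Karp [11] studied stochastic games that never stop and in which every pair of pure stationary strategies yields an irreducible Markov chain. They obtained stationary strategies that are optimal for the average reward per step (see also Gillette [8]). Their theory extends that of Markovian decision processes, and parallels Shapley's theory of terminating games [17].

For decision processes a much stronger result holds. Blackwell [3] showed that a single stationary strategy is exactly optimal for all sufficiently small stop probabilities. Our object is to find how much of this survives in irreducible games, when all behavior strategies are allowed.

Fix the initial state. Let $r_t$ be the first player's reward at step $t$, and let $S$ and $T$ be behavior strategies of the first and second players. For $0<\lambda<1$ put
$$Q_\lambda(S,T)=E\sum_{t\ge0}(1-\lambda)^t r_t,$$
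and let $V(\lambda)$ be the value of the game with this payoff. The *loss* and the *limiting loss* of $T$ are
$$R_\lambda(T)=\sup_S Q_\lambda(S,T)-V(\lambda),\qquad R_0(T)=\limsup_{\lambda\to0}R_\lambda(T).$$
These measure total reward, not reward per step. The condition $R_0(T)=0$ is the analogue of bias optimality, or $0$-discount optimality [3], [20]. The cost of knowing only that $\lambda\le\delta$ is
$$L(\delta)=\inf_T\ \sup_{0<\lambda\le\delta}R_\lambda(T).$$

For every irreducible game we shall prove that, as $\delta\to0$,
$$(\kappa\sigma-o(1))\sqrt\delta\ \le\ L(\delta)\ \le\ (\sqrt5\,\sigma+o(1))\sqrt\delta. \tag{1}$$
Here $\kappa>0$ is an absolute constant, and $\sigma$ is found by solving three functional equations, of which the first is that of [11]. If $\sigma>0$, then every strategy has $R_0(T)>0$. In that case the best attainable pairs $(R_0,R_\lambda)$, divided by $\sigma\sqrt\lambda$, are given as $\lambda\to0$ by the curve
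$$\left(\int_0^\theta\frac{du}{2\sqrt{u-1-\ln u}},\ \ \sqrt{\theta-1-\ln\theta}\right),\qquad0<\theta<1. \tag{2}$$
We do not determine the exact constant in (1), nor the order of $L(\delta)$ when $\sigma=0$.

Blackwell's theorem is known to extend to games of perfect information; see [7] for recent quantitative results. For general stochastic games, the theorem of Mertens and Neyman [12] gives a loss of at most $\varepsilon/\lambda$ for small $\lambda$, and this is also the scale considered in [9]. The work closest to ours concerns refinements of the average reward. Thuijsman and Vrieze [18], [19] introduced a total reward criterion and showed by an example that good play for it may depend on the history. They also outlined a proof that its value exists when the average value is zero and both players have stationary optimal strategies. The bare fact that $L(\delta)\to0$ is in the spirit of their results. Nowak [16] obtained sensitive optimal strategies in ergodic games with additive rewards and transitions, with examples showing that his results do not extend to general rewards and transitions. We know of no earlier form of (1) or (2).

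Several of our methods are borrowed. For the lower bound we treat $\lambda$ as private information which the first player reveals slowly. This idea comes from the theory of repeated games of Aumann and Maschler [1], Zamir [22], and Mertens and Zamir [13]. The matching strategy works in the dual variable, as in De Meyer [6]. Adjusting a fictitious stop probability to the course of play goes back to [4] and [12], and our first rule of adjustment is a form of dual averaging [15]. Like Hoffman and Karp, we need perturbation estimates based on Hoffman's theorem on linear inequalities [10]. These are proved in the Appendix.

## 2. Summary of Results on Irreducible Games

The states are $1,\dots,n$. If moves $k\le M_i$ and $l\le N_i$ are chosen in state $i$, the second player pays $a_i^{kl}$ to the first, and the next state is $j$ with probability $p_{ij}^{kl}$. Both players observe the current state and all past states and moves. The following is assumed throughout.

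*Irreducibility Property.* Every stochastic matrix of the form $(p_{ij}^{k_il_i})$ is irreducible.

For $v\in\mathbb R^n$, let $P_iv$ be the $M_i\times N_i$ matrix with entries $\sum_jp_{ij}^{kl}v_j$, and let $\Gamma_i(v)=a_i+P_iv$. Mixed moves of the two players are denoted by $x$ and $y$. A scalar added to a vector or matrix is added to every entry. Vector inequalities hold componentwise, and norms and distances are taken in the maximum norm. Constants implied by $O(\cdot)$ depend only on the game unless we say otherwise.

Let $\mathcal P$ be the set of matrices whose $i$th row, for each $i$, is a convex combination of the vectors $(p_{ij}^{kl})_j$. It is compact, and all its members are irreducible. Call a map $F:\mathbb R^n\to\mathbb R^n$ *admissible* if for every $v,\tilde v$ there is a $P\in\mathcal P$ with $F(v)-F(\tilde v)=P(v-\tilde v)$. For example, let $X_i,Y_i$ be nonempty compact sets of mixed moves, let $b_i$ be continuous, and put
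$$F_i(v)=\min_{y\in Y_i}\max_{x\in X_i}\,[\,b_i(x,y)+x(P_iv)y\,].$$
This map is admissible, because $F_i(v)-F_i(\tilde v)$ lies between the least and greatest entries of $P_i(v-\tilde v)$.

The next lemma is standard in substance. We include a proof because we shall apply it to several different maps.

*Lemma 1.* Let $F$ be admissible and $0\le\lambda<1$. For pairs $(g,v)$ with $v_n=0$, put $\Phi(g,v)=F((1-\lambda)v)-v-g$. Then
$$|g-\tilde g|+|v-\tilde v|\le K\,|\Phi(g,v)-\Phi(\tilde g,\tilde v)|, \tag{3}$$
where $K$ depends only on $\mathcal P$. The equation $\Phi(g,v)=0$ has exactly one solution, and this is bounded uniformly in $\lambda$.

*Proof.* For $P\in\mathcal P$ and $0\le\lambda\le1$, suppose that $(1-\lambda)Pv-v-g=0$ and $v_n=0$. If $\lambda>0$, every component of $v$ equals $-g/\lambda$, so $(g,v)=0$. If $\lambda=0$, multiplication by the stationary distribution gives $g=0$, and irreducibility then gives $v=0$. These linear maps are therefore invertible, and by compactness their inverses are uniformly bounded. This proves (3) and uniqueness.

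For $\lambda>0$ the contraction $u\mapsto F((1-\lambda)u)$ has a fixed point $u$, and $(\lambda u_n,\,u-u_n)$ is a solution. Comparison with $(0,0)$ in (3) bounds it by $K|F(0)|$. A limit point as $\lambda\to0$ is a solution for $\lambda=0$. ∎

Take $F_i(v)=\operatorname{Val}\Gamma_i(v)$, and call the solution $(g(\lambda),v(\lambda))$. At $\lambda=0$ it is the solution $(g^*,v^*)$ of the equations of Hoffman and Karp. For $\lambda>0$, Shapley's theorem identifies the fixed point $u$ with the vector of values, so the value from state $i$ is $g(\lambda)/\lambda+v_i(\lambda)$. The matrix games
$$B_i(\lambda)=a_i+(1-\lambda)P_iv(\lambda)-v_i(\lambda)-g(\lambda)$$
have value zero. We write $B_i$ for $B_i(0)$.

At step $t$, let $i_t$ be the state, $k_t$ the first player's move, and $y_t$ the mixed move prescribed by $T$. Since the terms in $v(\lambda)$ telescope,
$$Q_\lambda(S,T)-V(\lambda)=E\sum_{t\ge0}(1-\lambda)^t\,(B_{i_t}(\lambda)y_t)^{k_t}. \tag{4}$$
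All our estimates of losses start from this identity.

## 3. The Constant $\sigma$

Let $X_i^0$ and $Y_i^0$ be the polytopes of optimal mixed moves in $B_i$. By Lemma 1 there is a unique pair $(g',v')$ with $v'_n=0$ and
$$g'+v'_i=\min_{y\in Y_i^0}\max_{x\in X_i^0}\ x\,(P_i(v'-v^*))\,y,\qquad1\le i\le n. \tag{5}$$
Put $C_i=P_i(v'-v^*)-v_i'-g'$. The game with payoff $xC_iy$ on $X_i^0\times Y_i^0$ has value zero. Let $X_i^1$ and $Y_i^1$ be its sets of optimal strategies.

*Definition.* The number $\sigma\ge0$ and the vector $\psi$, with $\psi_n=0$, are determined by
$$\sigma^2+\psi_i=\min_{y\in Y_i^1}\max_{x\in X_i^1}\sum_kx^k\Big[\big((C_iy)^k\big)^2+((P_i\psi)y)^k\Big],\qquad1\le i\le n. \tag{6}$$

Lemma 1 applies to (6). The scalar it supplies is nonnegative, as one sees at a state where $\psi_i$ is least. Multiplying all rewards by a positive number multiplies $\sigma$ and all losses by that number. Thus, when $\sigma>0$, we may assume in proofs that $\sigma=1$.

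The following two lemmas are proved in the Appendix. The first shows that $(C_iy)^k$ is the marginal advantage of move $k$ per unit of stop probability. Accordingly, $\sigma^2$ is a long-run variance of this advantage.

*Lemma 2.* There is a $c>0$ such that
$$\max_k(B_iy)^k\ge c\operatorname{dist}(y,Y_i^0)\ \text{ for all }y,\qquad \max_{x\in X_i^0}xC_iy\ge c\operatorname{dist}(y,Y_i^1)\ \text{ for }y\in Y_i^0. \tag{7}$$
Moreover, for $0\le\lambda<1$,
$$B_i(\lambda)=B_i+\lambda C_i+O(\lambda^2). \tag{8}$$

By (4) and (8), a stationary strategy drawn from the sets $Y_i^0$ has $R_\lambda=O(1)$. The next lemma provides the moves with which the second player will do better. In it, $\rho$ is his guess at $\lambda$, and $s$ controls a penalty on moves of high variance.

*Lemma 3.* There are fixed vectors $e_i\in\mathbb R^{M_i}$ with the following property. For all sufficiently small $\rho,s\ge0$, there are a mixed move $y=y_i(\rho,s)$ and a vector $\zeta=\zeta_i(s)=O(1)$ such that, for all $k$ and all $0\le\lambda<1$,
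$$(B_i(\lambda)y)^k\le(\lambda-\rho)\zeta^k-\rho s\,e_i^k+O(\lambda^2+\lambda\rho), \tag{9}$$
$$(\zeta^k)^2-e_i^k=\sigma^2+\psi_i-((P_i\psi)y)^k+O(\rho+s). \tag{10}$$

Finally, we record some properties of the curve (2). For $0<\theta<1$ let
$$f_1(\theta)=\sqrt{\theta-1-\ln\theta},\qquad f_0(\theta)=\int_0^\theta\frac{du}{2f_1(u)},$$
$$\varphi=(1-\theta)f_0+\theta f_1,\qquad w=\theta f_1.$$
Differentiation gives $(1-\theta)f_0'+\theta f_1'=0$, and hence
$$\varphi'=f_1-f_0,\qquad\varphi''=-\frac1{2w},\qquad\varphi+(1-\theta)\varphi'=f_1. \tag{11}$$
As $\theta\to0$, we have $f_1\sim\sqrt{\ln(1/\theta)}$ and $f_0\to0$. As $\theta\to1$, we have $f_1\sim(1-\theta)/\sqrt2$, and $f_0$ diverges logarithmically. Thus $w$ is bounded, $\varphi$ tends to zero at both ends of the interval, and $\varphi'$ decreases from $+\infty$ to $-\infty$. We define $\kappa=\max\varphi>0$. Numerical integration gives $\kappa\approx0.385$.

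## 4. Lower Bounds for Behavior Strategies

Let
$$R_*(T)=\sup_{S,\ N\ge0}\ E\sum_{t<N}(B_{i_t}y_t)^{k_t}.$$
Then
$$0\le R_*(T)\le\liminf_{\lambda\to0}R_\lambda(T)\le R_0(T). \tag{12}$$
To see this, let the first player follow $S$ for $N$ steps and thereafter play optimally in the games $B_i(\lambda)$. The later terms of (4) then have nonnegative expectation, and we may let $\lambda\to0$ in the first $N$ terms.

We shall construct two replies to $T$, one for stop probability $0$ and one for stop probability $\lambda$, which are hard to tell apart. The next lemma describes one step of the construction. Put $h=\sqrt\lambda$, and let $W(\theta)$ be the vector with components
$$W_j(\theta)=h\varphi(\theta)+h^3w(\theta)\psi_j.$$

*Lemma 4.* Let $\sigma=1$ and $0<\varepsilon<1/2$, and let $\lambda$ be sufficiently small. For every state $i$, every $\theta\in[\varepsilon,1-\varepsilon]$, and every mixed move $y$, there are mixed moves $x_0,x_1$ with a common support such that
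$$(1-\theta)x_0B_iy+\theta x_1B_i(\lambda)y+\sum_kq_k\big((P_iW(\theta_k^+))y\big)^k\ \ge\ W_i(\theta)-O(h^{7/2}). \tag{13}$$
The sum is over the common support, and
$$q_k=(1-\theta)x_0^k+\theta(1-\lambda)x_1^k,\qquad\theta_k^+=\theta(1-\lambda)x_1^k/q_k.$$
The implied constant, and the bound on $\lambda$, depend only on the game and $\varepsilon$.

*Proof.* Call the first two terms of (13) the *gain*, and the sum the *continuation*. Let $y'$ be a point of $Y_i^0$ nearest to $y$, and let $y''$ be a point of $Y_i^1$ nearest to $y'$. Let $K_0$ be a large constant.

First suppose that $|y-y'|>K_0\lambda$. Let $x_0$ and $x_1$ both be a pure move maximizing $(B_iy)^k$. By (7) and (8), the gain is at least $\lambda$ if $K_0$ is large enough.

Next suppose that $|y-y'|\le K_0\lambda$ and $|y'-y''|>h^{1/2}$. Let $x_0=x_1=x$, where $x\in X_i^0$ maximizes $xC_iy'$. Since $xB_iy\ge0$, the gain is at least $c\varepsilon h^{5/2}-O(h^4)$.

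In both these cases $\sum q_k=1-\lambda\theta$ and $\theta_k^+=\theta+O(\lambda)$. The continuation is therefore $W_i(\theta)+O(h^3)$, and (13) follows for small $h$.

In the remaining case, $y=y'+O(\lambda)$ and $y=y''+O(h^{1/2})$. Put $z=C_iy''$. By (6) there is an $x\in X_i^1$ such that
$$\nu+x(P_i\psi)y''\ge1+\psi_i,\qquad\text{where }\ \nu=\sum_kx^k(z^k)^2. \tag{14}$$
As $x\in X_i^1$ and $y''\in Y_i^1$, we have $\sum x^kz^k=0$. Writing $w$ for $w(\theta)$, define
$$x_0^k=x^k\Big(1-\frac{2hwz^k}{1-\theta}\Big),\qquad x_1^k=x^k\Big(1+\frac{2hwz^k}{\theta}\Big).$$
For small $h$ these are mixed moves with the same support as $x$, and $(1-\theta)x_0+\theta x_1=x$. By (8), the gain equals
$$xB_iy+\lambda\theta\,xC_iy+2h^3w\sum_kx^kz^k(C_iy)^k+O(h^4).$$
Here $xB_iy\ge0$ and $xC_iy\ge xC_iy'-O(\lambda)\ge-O(\lambda)$. Hence the gain is at least $2h^3w\nu-O(h^{7/2})$.

To evaluate the continuation, let $\hat\varphi(u_0,u_1)=(u_0+u_1)\varphi(u_1/(u_0+u_1))$. By (11), its derivative in $u_1$ is $f_1(u_1/(u_0+u_1))$. Therefore
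$$\begin{aligned}
q_k\varphi(\theta_k^+)&=x^k\hat\varphi\big(1-\theta-2hwz^k,\ (1-\lambda)(\theta+2hwz^k)\big)\\
&=x^k\big[\varphi(\theta+2hwz^k)-\lambda w+O(h^3)\big].
\end{aligned}$$
Expanding to second order and using $\varphi''=-1/(2w)$, we obtain
$$\sum_kq_k\varphi(\theta_k^+)=\varphi(\theta)-\lambda w(\nu+1)+O(h^3).$$
Also $q_k=x^k+O(\lambda)$ and $\theta_k^+=\theta+O(h)$, so the terms in $\psi$ contribute $h^3w\,x(P_i\psi)y''+O(h^{7/2})$. The left side of (13) is thus at least
$$h\varphi(\theta)+h^3w\,[\,\nu-1+x(P_i\psi)y''\,]-O(h^{7/2}),$$
and (14) completes the proof. ∎

*Theorem 1.* In an irreducible game, for each fixed $\theta\in(0,1)$,
$$\inf_T\,\big[(1-\theta)R_0(T)+\theta R_\lambda(T)\big]\ \ge\ (\sigma\varphi(\theta)-o(1))\sqrt\lambda\qquad(\lambda\to0).$$

*Proof.* The case $\sigma=0$ is trivial, so let $\sigma=1$. Fix $\varepsilon$ with $0<\varepsilon<\theta<1-\varepsilon$, and fix $T$.

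We define strategies $S_0,S_1$ and numbers $\theta_t$, beginning with $\theta_0=\theta$. Call a history of length $t$ *live* if $\theta_0,\dots,\theta_t$ all lie in $[\varepsilon,1-\varepsilon]$. At a live history, $S_0$ and $S_1$ use the moves $x_0$ and $x_1$ that Lemma 4 gives for $(i_t,\theta_t,y_t)$, and we put $\theta_{t+1}=\theta^+_{k_t}$. This is legitimate because $y_t$ is determined by $T$ and the history. At all other histories, $S_0$ plays optimally in $B_{i_t}$ and $S_1$ plays optimally in $B_{i_t}(\lambda)$.

Give a history $\omega$ of length $t$ the mass
$$m(\omega)=(1-\theta)\Pr\nolimits_{S_0,T}(\omega)+\theta(1-\lambda)^t\Pr\nolimits_{S_1,T}(\omega),$$
and discard histories of mass zero. By induction, at a live history the second summand is $\theta_tm(\omega)$, and the extension of $\omega$ by $(k,l,j)$ has mass $m(\omega)q_ky_t^lp_{i_tj}^{kl}$. Since $\sum q_k=1-\lambda\theta_t$, the live histories of length $t$ have total mass at most $(1-\varepsilon\lambda)^t$.

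The histories at which $\theta_t$ first leaves the interval have total mass at most $1$. At each of them $W_{i_t}(\theta_t)\le h\varphi_\varepsilon+O(h^3)$, where $\varphi_\varepsilon$ is the supremum of $\varphi$ outside $[\varepsilon,1-\varepsilon]$.

Multiply (13) by $m(\omega)$ and sum over the live histories. The series converge absolutely and the terms in $W$ telescope, leaving
$$\sum_{\omega\text{ live}}m(\omega)\,\mathrm{gain}(\omega)\ \ge\ h\,(\varphi(\theta)-\varphi_\varepsilon)-O(h^{3/2}).$$
The constant depends on $\varepsilon$ but not on $T$. At histories that are not live, each of the two strategies has nonnegative expected payoff in its own matrix game. By (4) and the definition of $R_*$, the left side is therefore at most $(1-\theta)R_*(T)+\theta R_\lambda(T)$. Apply (12), divide by $h$, and let first $\lambda$ and then $\varepsilon$ tend to zero. ∎

Theorem 1 does not by itself exclude a strategy whose loss tends to zero slowly. That requires a separate argument.

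*Theorem 2.* In an irreducible game with $\sigma>0$, every behavior strategy $T$ satisfies $\liminf_{\lambda\to0}R_\lambda(T)>0$.

*Proof.* Let $J_i$ be the set of moves used by some member of $X_i^0$. Then $(B_iy)^k=0$ for $y\in Y_i^0$ and $k\in J_i$. Put
$$b_i=\min_{y\in Y_i^0}\max_{k\in J_i}(C_iy)^k\ \ge0.$$
If $b_i=0$, a minimizing $y$ lies in $Y_i^1$. Every $x\in X_i^1$ then has $xC_iy=0$, so $(C_iy)^k=0$ on the support of $x$. If this held for all $i$, then (6), at a state where $\psi_i$ is greatest, would give $\sigma=0$. Hence some $b_i$ is positive.

By (12) we may assume that $R_*(T)=0$. When $y_t\in Y_{i_t}^0$, let the first player choose $k\in J_{i_t}$ to maximize $(C_{i_t}y_t)^k$. Otherwise let him choose $k$ with $(B_{i_t}y_t)^k>0$. The second event has probability zero at every step, since the first step at which it had positive probability would show that $R_*(T)>0$. Thus (4) and (8) give
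$$R_\lambda(T)\ge\lambda\,E\sum_t(1-\lambda)^tb_{i_t}-O(\lambda).$$

Apply Lemma 1, with stop probability zero, to the admissible map $F_i(v)=b_i+\min_{k,l}(P_iv)^{kl}$. The solution satisfies $g+v=b+Pv$ for some $P\in\mathcal P$. Multiplication by the stationary distribution of $P$ shows that $g>0$. Under any strategies, $Eb_{i_t}\ge g+Ev_{i_t}-Ev_{i_{t+1}}$. Summation gives $R_\lambda(T)\ge g-O(\lambda)$. ∎

## 5. Strategies Attaining the Bounds

Both strategies of this section use the moves $y_t=y_{i_t}(\rho_t,s_t)$ of Lemma 3. We write $\zeta_t$ and $\hat e_t$ for the components of $\zeta_{i_t}(s_t)$ and $e_{i_t}$ with index $k_t$. The term $((P_{i_t}\psi)y_t)^{k_t}$ in (10) is the conditional expectation of $\psi_{i_{t+1}}$, given the history and $k_t$.

*Theorem 3.* In every irreducible game,
$$\kappa\sigma\ \le\ \liminf_{\delta\to0}\frac{L(\delta)}{\sqrt\delta}\ \le\ \limsup_{\delta\to0}\frac{L(\delta)}{\sqrt\delta}\ \le\ \sqrt5\,\sigma.$$

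*Proof.* Both $R_0(T)$ and $R_\delta(T)$ are at most $\sup_{0<\lambda\le\delta}R_\lambda(T)$. The lower bound therefore follows from Theorem 1.

For the upper bound, fix $\mu>0$ and a small $\varepsilon>0$, and let $\delta\le\varepsilon$ be small in terms of both. Put
$$\eta_t=\frac{\mu\delta^{3/2}}{(1+\delta t)^2},\qquad G(U)=\frac1\varepsilon\int_{-\infty}^U\ln(1+e^{\varepsilon u})\,du.$$
Then $\sum\eta_t\le\mu\sqrt\delta\,(1+\delta)$. With $U_+=\max(U,0)$, we have $G(U)\ge U_+^2/2$, $G(0)\le\varepsilon^{-2}$, and
$$U_+<G'(U)\le U_++1/\varepsilon,\qquad0<G''\le\min(1,\varepsilon G'),\qquad|G'''|\le\varepsilon.$$
The strategy $T_\delta$ is as follows.

(a) Set $U_0=0$.

(b) At step $t$, set $\rho_t=\eta_tG'(U_t)$, $w_t=\eta_tG''(U_t)/2$ and $s_t=w_t/\rho_t$. Play $y_{i_t}(\rho_t,s_t)$.

(c) Having observed $k_t$, set $U_{t+1}=\min(U_t+\zeta_t,\ \delta/\eta_t)$.

Since $\eta_t$ decreases, $U_t\le\delta/\eta_t$. Hence $\rho_t\le\delta+\eta_0/\varepsilon\le2\delta$ and $|U_{t+1}-U_t|\le|\zeta_t|$. Also $s_t\le\varepsilon/2$, so Lemma 3 applies.

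Fix $\lambda\le\delta$ and a strategy of the first player. Put
$$\ell_t=(B_{i_t}(\lambda)y_t)^{k_t},\qquad D_t=\eta_tG(U_t)-\lambda U_t.$$
The function $\eta_tG(U)-\lambda U$ is increasing for $U\ge\delta/\eta_t$, so the truncation in (c) can only lower it. Thus
$$\begin{aligned}
D_{t+1}&\le\eta_tG(U_t+\zeta_t)-\lambda(U_t+\zeta_t)\\
&\le D_t+(\rho_t-\lambda)\zeta_t+w_t\zeta_t^2+O(\varepsilon\eta_t).
\end{aligned}$$
Adding (9), and then using (10), we find
$$E[\ell_t+D_{t+1}-D_t]\le E\big[w_t(\sigma^2+\psi_{i_t}-\psi_{i_{t+1}})\big]+O(\varepsilon\eta_t+\lambda\delta).$$
Now $0\le w_t\le\eta_t/2$ and $|w_{t+1}-w_t|\le\eta_t-\eta_{t+1}+O(\varepsilon\eta_t)$. By summation by parts, the terms in $\psi$ contribute $O(\eta_0+\varepsilon\sum\eta_t)$ in all. Furthermore, $D_0\le\eta_0\varepsilon^{-2}$ and $D_N\ge-\lambda^2/(2\eta_N)$. Hence, for every $N\ge1$,
$$E\sum_{t<N}\ell_t\le\frac{\lambda^2}{2\eta_N}+\Big(\frac{\sigma^2}2+O(\varepsilon)\Big)\mu\sqrt\delta+O(\eta_0\varepsilon^{-2}+\lambda\delta N).$$

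Average this inequality over $N$ with the weights $\lambda(1-\lambda)^{N-1}$. The left side becomes (4). The mean of $N$ is $1/\lambda$ and that of $N^2$ is at most $2/\lambda^2$, so the mean of $\lambda^2(1+\delta N)^2$ is at most $\lambda^2+2\lambda\delta+2\delta^2\le5\delta^2$. We conclude that
$$\sup_{0<\lambda\le\delta}R_\lambda(T_\delta)\le\Big(\frac5{2\mu}+\frac{\mu\sigma^2}2+O(\mu\varepsilon)\Big)\sqrt\delta+O(\delta+\mu\varepsilon^{-2}\delta^{3/2}).$$
Divide by $\sqrt\delta$, and let $\delta\to0$ and then $\varepsilon\to0$. Finally take $\mu=\sqrt5/\sigma$ if $\sigma>0$, and let $\mu\to\infty$ if $\sigma=0$. ∎

For later use, fix $\mu=1$ and one suitable $\varepsilon$. When $\lambda\ge\delta$, inequality (9) gives $\ell_t\le O(\lambda)$. Thus, from every initial state,
$$R_\lambda(T_\delta)=O(\sqrt\delta)\ \text{ for }\lambda\le\delta,\qquad R_\lambda(T_\delta)=O(1)\ \text{ for }\lambda\ge\delta. \tag{15}$$

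We now show that the constant in Theorem 1 is exact for every $\theta$.

*Theorem 4.* In an irreducible game with $\sigma>0$, fix $\theta\in(0,1)$. There are strategies $T^\lambda$ such that, as $\lambda\to0$,
$$R_0(T^\lambda)\le(\sigma f_0(\theta)+o(1))\sqrt\lambda,\qquad R_\lambda(T^\lambda)\le(\sigma f_1(\theta)+o(1))\sqrt\lambda.$$

*Proof.* Let $\sigma=1$. Let $\Theta:\mathbb R\to(0,1)$ be the inverse of $\varphi'$, and put $A_j(\xi)=f_j(\Theta(\xi))$ for $j=0,1$. These functions are positive. By (11),
$$A_1(\xi)=A_0(\xi)+\xi,\qquad\Theta'=-2\Theta A_1,\qquad A_0'=-\Theta,\qquad A_0''=2\Theta A_1.$$
The definition of $f_1$ gives $\Theta\le\exp(-A_1^2)$. Hence $\Theta A_1$ and its derivative $\Theta(1-\Theta)-2\Theta A_1^2$ are bounded on the whole line.

Put $h=\sqrt\lambda$, $\Lambda=\ln(1/\lambda)$ and $N=\lceil\Lambda/\lambda\rceil$. The strategy $T^\lambda$ is as follows.

(a) Set $\xi_0=\varphi'(\theta)$.

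(b) At step $t<N$, set $\theta_t=\Theta(\xi_t)$ and $m_t=\min(A_1(\xi_t),\Lambda)$. Play $y_{i_t}(\lambda\theta_t,\ hm_t)$. Having observed $k_t$, set $\xi_{t+1}=\xi_t-h\zeta_t+\lambda m_t$.

(c) At step $N$, start the strategy $T_\delta$ of (15) with $\delta=\lambda^2$.

Lemma 3 applies for small $\lambda$, and $\xi_{t+1}-\xi_t=O(h)$. In this proof let $w_t=\theta_tA_1(\xi_t)$. Then $w_{t+1}-w_t=O(h)$. Also $\theta_tm_t=w_t+O(\lambda)$, because $A_1\exp(-A_1^2)=O(\lambda)$ when $A_1>\Lambda$.

Write $\ell_t^0=(B_{i_t}y_t)^{k_t}$ and $\ell_t^1=(B_{i_t}(\lambda)y_t)^{k_t}$. For $t<N$, inequality (9) gives
$$\ell_t^j\le j\lambda\zeta_t-\lambda\theta_t\zeta_t-h^3w_t\hat e_t+O(\lambda^2),\qquad j=0,1. \tag{16}$$
Taylor's formula gives
$$h[A_0(\xi_{t+1})-A_0(\xi_t)]=\lambda\theta_t\zeta_t+h^3w_t(\zeta_t^2-1)+O(\lambda^2\Lambda). \tag{17}$$
Since $A_1=A_0+\xi$, $|A_1'|\le1$ and $m_t\le A_1(\xi_t)$, we also have
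$$h[(1-\lambda)A_1(\xi_{t+1})-A_1(\xi_t)]\le h[A_0(\xi_{t+1})-A_0(\xi_t)]-\lambda\zeta_t+O(\lambda^2). \tag{18}$$
Finally, by (10),
$$E\big[w_t(\zeta_t^2-\hat e_t-1)\big]=E\big[w_t\psi_{i_t}-w_{t+1}\psi_{i_{t+1}}\big]+O(h\Lambda). \tag{19}$$

Define $Z_t^j=hA_j(\xi_t)+h^3w_t\psi_{i_t}$. Combining (16)–(19), we find that against every strategy of the first player
$$E[\ell_t^0+Z_{t+1}^0-Z_t^0]\le O(\lambda^2\Lambda),\qquad E[\ell_t^1+(1-\lambda)Z_{t+1}^1-Z_t^1]\le O(\lambda^2\Lambda).$$
As $Z_0^j=hf_j(\theta)+O(h^3)$ and $Z_N^j\ge-O(h^3)$, summation yields
$$E\sum_{t<N}\ell_t^0\le hf_0(\theta)+O(\lambda\Lambda^2),\qquad E\sum_{t<N}(1-\lambda)^t\ell_t^1\le hf_1(\theta)+O(\lambda\Lambda).$$

It remains to account for the steps from $N$ onward. At stop probability $\lambda$, they contribute at most $(1-\lambda)^NO(1)=O(\lambda)$ to (4), by (15). This proves the bound on $R_\lambda$.

At a stop probability $\lambda'\le\lambda^2$, they contribute at most $O(\sqrt\delta)=O(\lambda)$. As $\lambda'\to0$ with $\lambda$ fixed, the contribution of the first $N$ steps tends to $E\sum_{t<N}\ell_t^0$, uniformly in the first player's strategy. This proves the bound on $R_0$. ∎

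By Theorem 1, neither constant in Theorem 4 can be lowered without raising the other. Together with Theorem 3, which covers $\sigma=0$, these results show that in every irreducible game
$$\inf_T\,[(1-\theta)R_0(T)+\theta R_\lambda(T)]=(\sigma\varphi(\theta)+o(1))\sqrt\lambda.$$
At the point where $\varphi$ is greatest we have $f_0=f_1=\kappa$, and therefore also
$$\inf_T\,\max\{R_0(T),R_\lambda(T)\}=(\kappa\sigma+o(1))\sqrt\lambda.$$

## 6. Games in Which $\sigma$ Is Positive

Suppose that each $\Gamma_i(v^*)$ has unique optimal mixed moves $x_i,y_i$. Let $\bar P$ be the transition matrix they induce, and let $\pi$ be its stationary distribution. Multiplying (6) by $\pi$ gives
$$\sigma^2=\sum_i\pi_i\sum_kx_i^k\big((C_iy_i)^k\big)^2. \tag{20}$$

*Example.* Label the two states, and the two moves of each player, by $\pm1$. Let the next state be $k$ with probability $3/4$ and $-k$ with probability $1/4$, and let
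$$a_i^{kl}=i-k/2+kl.$$
Substitution in Shapley's equation shows that the value from state $i$ is $i$ for every $\lambda$, and that $B_i(\lambda)^{kl}=k(l-\lambda/2)$. Hence $C_i^{kl}=-k/2$ and $\sigma=1/2$. The second player's optimal stationary strategy in the nonterminating game chooses each move with probability $1/2$. Its loss is exactly $1/2$ for every $\lambda$, whereas $L(\delta)$ has order $\sqrt\delta$.

The use of the history is essential in this example. Suppose that $T$ depends only on the step and the current state, and let $u_t(i)$ be the mean of $l$. Each state has probability at least $1/4$ at every step $t\ge1$. The first player may take $k$ to be the sign of $u_t(i)$, or of $u_t(i)-\lambda/2$. These two replies show that
$$R_*(T)+R_\lambda(T)\ge\frac14\sum_{t\ge1}\sum_i(1-\lambda)^t\big(|u_t(i)|+|u_t(i)-\lambda/2|\big)\ge\frac{1-\lambda}4.$$
By (12), every such strategy has $R_0(T)\ge1/8$.

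The last theorem shows that $\sigma>0$ is typical of games that require randomization.

*Theorem 5.* Fix $n\ge2$ and the numbers of moves. For Lebesgue-almost every choice of rewards and transition probabilities, one of the following holds.

(i) Every $\Gamma_i(v^*)$ has a pure saddle point, and some pure stationary strategy has $R_\lambda=0$ for all small $\lambda$.

(ii) Some $\Gamma_i(v^*)$ has no pure saddle point, and $\sigma>0$.

If $M_i,N_i\ge2$ for some $i$, then (ii) holds on a set of positive measure.

*Proof.* We may assume that all transition probabilities are positive. We use the matrices $H_i=\Gamma_i(v^*)$ as coordinates in place of the rewards. They may be prescribed arbitrarily, and they determine the rewards through
$$v_i^*=\operatorname{Val}H_i-\operatorname{Val}H_n,\qquad a_i=H_i-P_iv^*.$$
The bijection $(H,p)\mapsto(a,p)$ is locally Lipschitz, so it suffices to prove the alternative for almost every $(H,p)$. All sets considered below are semialgebraic, and hence measurable.

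The matrix games with unique optimal strategies form an open dense set [5]. Its complement, being semialgebraic, has measure zero. Thus, for almost every $H$, each $H_i$ has distinct entries and unique optimal mixed moves $x_i,y_i$, and $\operatorname{Val}H_1\ne\operatorname{Val}H_n$. Fix such an $H$.

If every $H_i$ has a pure saddle point, these saddle points are strict. By (8) they persist in $B_i(\lambda)$ for small $\lambda$, and (4) gives (i).

Otherwise some $H_j$ has no pure saddle point. Since its entries are distinct, $x_j$ uses two different moves $k,k'$. Put $u=v'-v^*$. Equation (5) reads
$$g'+u+v^*=\bar Pu.$$
Thus $u$ depends on $p$ only through $\bar P$, and $u$ is not constant, because $v^*$ is not. By (20), $\sigma=0$ implies
$$((P_ju)y_j)^k=((P_ju)y_j)^{k'}.$$
For fixed $\bar P$, this is a nontrivial linear condition on $p$. To see this, choose a small vector $d$ with zero sum and $d\cdot u\ne0$. In state $j$, add $d/x_j^k$ to every transition vector of row $k$, and subtract $d/x_j^{k'}$ from every transition vector of row $k'$. This preserves $\bar P$ and changes the difference of the two sides. By Fubini's theorem, $\sigma>0$ for almost every $p$.

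Finally, $v^*$ depends continuously on the data, by (3). The data for which some $H_i$ has no pure saddle point therefore form an open set, and this set is nonempty if $M_i,N_i\ge2$ for some $i$. ∎

## Appendix: On the Perturbation of Matrix Games

We use Hoffman's theorem [10] in the following form. For every matrix $A$ there is a constant $K$ such that, whenever the system $Ay\le b$ is consistent, every vector $y$ lies within $K|(Ay-b)_+|$ of a solution.

*Lemma 5.* Let $H$ be a matrix game of value zero, with sets $X,Y$ of optimal mixed moves. There is a $c>0$ with the following properties.

(i) For all mixed moves, $\max_k(Hy)^k\ge c\operatorname{dist}(y,Y)$ and $\min_l(xH)^l\le-c\operatorname{dist}(x,X)$.

(ii) Let $y\in Y$, and let $f$ be a vector with $|f|\le c$ and $x\cdot f\ge0$ for all $x\in X$. Then there is a mixed move $\tilde y$ with $H\tilde y\le f$ and $|\tilde y-y|\le|f|/c$.

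*Proof.* Hoffman's theorem, applied to the systems defining $X$ and $Y$, gives (i) with some constant $c_0$.

For (ii), let $M$ be the number of rows. Given a mixed move $x$, let $\bar x$ be a nearest point of $X$. Since $\bar x\cdot f\ge0$,
$$\min_l(xH)^l-x\cdot f\le(-c_0+M|f|)\,|x-\bar x|.$$
If $M|f|\le c_0$, the game with entries $H^{kl}-f^k$ therefore has value at most zero. By the minimax theorem, some mixed move satisfies $H\tilde y\le f$. Since $|(Hy-f)_+|\le|f|$, Hoffman's theorem supplies one within $K|f|$ of $y$. Take $c=\min(c_0/M,\,1/K)$. ∎

The game $C_i$ on $X_i^0\times Y_i^0$ may be regarded as a matrix game whose pure moves are the vertices of these polytopes. A mixture of vertices is optimal exactly when its barycenter lies in $X_i^1$ or $Y_i^1$, respectively. The barycenter map is linear, so Lemma 5 carries over to this game with a different constant.

*Proof of Lemma 2.* Lemma 5(i) gives (7).

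For (8), take $y\in Y_i^1$ and $f=-\lambda C_iy$, with $\lambda$ small. Then $x\cdot f\ge0$ on $X_i^0$. Lemma 5(ii) gives $\tilde y=y+O(\lambda)$ with $B_i\tilde y\le-\lambda C_iy$, and so $(B_i+\lambda C_i)\tilde y\le O(\lambda^2)$. The symmetric argument for the first player shows that
$$\operatorname{Val}(B_i+\lambda C_i)=O(\lambda^2).$$
This is a form of the marginal value theorem of Mills [14] and Williams [21].

Now substitute the pair $(g^*+\lambda g',\ v^*+\lambda v')$ for $(g(\lambda),v(\lambda))$ in the definition of $B_i(\lambda)$. The result is $B_i+\lambda C_i-\lambda^2P_iv'$, whose value is $O(\lambda^2)$. By (3), the two pairs differ by $O(\lambda^2)$. This proves (8) for small $\lambda$. For the remaining $\lambda$ it holds because $B_i(\lambda)$ is bounded. ∎

*Proof of Lemma 3.* Let $\bar y\in Y_i^1$ attain the minimum in (6), and put
$$e_i^k=\big((C_i\bar y)^k\big)^2+((P_i\psi)\bar y)^k-\psi_i-\sigma^2.$$
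Then $x\cdot e_i\le0$ for all $x\in X_i^1$.

Apply Lemma 5(ii) to the game $C_i$ on $X_i^0\times Y_i^0$, giving $f$ the component $-s\,x\cdot e_i$ at the vertex $x$. We obtain $\tilde y\in Y_i^0$ with $\tilde y=\bar y+O(s)$ such that $\zeta=C_i\tilde y$ satisfies
$$x\cdot(\zeta+se_i)\le0\qquad\text{for all }x\in X_i^0.$$
Next apply Lemma 5(ii) to $B_i$, with $f=-\rho(\zeta+se_i)$. We obtain a mixed move $y=\tilde y+O(\rho)$ with $B_iy\le-\rho(\zeta+se_i)$. By (8),
$$B_i(\lambda)y=B_iy+\lambda\zeta+O(\lambda\rho+\lambda^2),$$
which gives (9). Since $\zeta=C_i\bar y+O(s)$ and $y=\bar y+O(\rho+s)$, the definition of $e_i$ gives (10). ∎
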